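# An Unconditional Polynomial Time–Data Tradeoff for Block-Diagonal Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that extra samples can reduce the optimal running time of a regularized linear inverse problem by a polynomial factor. The problem is to recover a block-diagonal matrix of rank at most $r$, with $N$ blocks of size $n\times n$, from $m$ Gaussian measurements. There are $d=Nn^2$ unknowns, and Schatten 1-norm minimization needs on the order of $\delta=rn$ samples. Suppose that $rn^2\le N\le \mathrm{poly}(n)$ and $C\delta\le m\le \delta n$. We prove that the best running time of any algorithm is $d\delta^2/m$, up to a factor $e^{O(\sqrt{\log n})}$. This holds for exact measurements when $r\ge2$ is fixed, and for every $r$ under noise of a fixed relative size in $(0,1/2]$. The lower bound uses no hardness conjecture. It assumes only that the measurement matrix is part of the input and that reading an entry takes one step.

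## 1 Introduction

Can a larger data set take less time to process? Shalev-Shwartz and Srebro [1] found such behavior in a method for support vector machines, and Chandrasekaran and Jordan [2] found it in convex relaxations for denoising. Bruer, Tropp, Cevher, and Becker [3] brought the idea to linear inverse problems, where excess samples let them smooth a dual problem and solve it sooner.

These results describe particular methods. They leave open whether a better method could be just as fast without the extra data. To settle that, one needs a lower bound at the smaller sample size that applies to every algorithm. The well-known bounds of this kind rest on cryptographic or average-case hardness conjectures [4, 5, 6].

This paper proves such a bound outright, in the measurement model of [3], and matches it with an algorithm. Informally:

> *For block-diagonal matrices of fixed rank $r\ge 2$ with sufficiently many blocks, the optimal recovery time is inversely proportional to the number of Gaussian samples, up to subpolynomial factors. This law runs from a constant multiple of the statistical dimension to its square.*

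For example, take rank two, $N=2n^2$ blocks of size $n\times n$, and exact measurements. With $m=d^{\gamma}$ samples, where $1/4<\gamma\le1/2$, the optimal time is $d^{3/2-\gamma+o(1)}$.

### 1.1 The regularized linear inverse problem

We identify a block-diagonal matrix having $N$ blocks of size $n\times n$ with a vector $x=(x_1,\dots,x_N)\in\mathbb R^d$, where $d=Nn^2$. The unknown signal $x^\natural$ has rank at most $r$. We impose no incoherence or amplitude condition. The data are a standard Gaussian matrix $A\in\mathbb R^{m\times d}$ and the vector

$$b=Ax^\natural+\sigma\|x^\natural\|\,e,$$

where $e$ is an independent standard Gaussian vector. For $\sigma=0$, the usual estimator is

$$\widehat x=\arg\min_x\ \|x\|_{S_1}\quad\text{subject to}\quad Ax=b. \tag{1}$$

The cases $n=1$ and $N=1$ are the sparse vector and low-rank matrix problems of [3]. We work between these extremes. Signals with a few low-rank blocks arise, for instance, in sparse demixing and blind quantum tomography [7].

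An algorithm may be randomized and has random access to $(A,b)$. Each read or real arithmetic operation takes one step, and an $n\times n$ SVD is charged $O(n^3)$ steps. There is no free preprocessing of $A$. The algorithm *succeeds* if, for every $x^\natural$ of rank at most $r$, its output is within $\|x^\natural\|/4$ of $x^\natural$ with probability at least $2/3$. Let $T^\star(m)$ be the least worst-case running time of a successful algorithm.

Throughout, $a>2$ is fixed, $n$ is large, and

$$\delta:=rn,\qquad rn^2\le N\le n^a,\qquad C_0\delta\le m\le d, \tag{2}$$

where $C_0$ is a large integer constant. Constants may depend on $a$. Define

$$T(m):=d\cdot\max\{\delta^2/m,\ r\}.$$

**Theorem 1.1** (The optimal time–data tradeoff). *Assume (2). Suppose either that $\sigma=0$ and $r\ge2$ is fixed, or that $\sigma\in(0,1/2]$ is fixed and $r$ is arbitrary. For large $n$,*

$$e^{-C\sqrt{\log n}}\;T(m)\ \le\ T^\star(m)\ \le\ C\,T(m)\log^8 d .$$

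*When $\sigma=0$, the algorithm behind the upper bound reaches relative error $d^{-10}$.*

The theorem combines Propositions 3.1, 4.1, and 5.1.

Earlier analyses of problems like (1) show that iteration counts fall as $m$ grows [8, 3, 9, 10]. Each iteration multiplies by $A$, so the total cost is still at least of order $\delta d$. Our algorithm improves on this by the factor $\min\{m/\delta,n\}$, up to logarithms. Lower bounds for first-order methods [11] and for matrix–vector queries [12] count whole products, so they do not bound the time of a method that reads only part of $A$.

Partial reading has been used in sparse regression [13, 14], and adaptive sampling in support recovery [15]. The lower bounds closest to ours concern edge queries for planted subgraphs [16, 17]. In [17], the query count scales with the inverse square of the information per edge, as it does in Section 2.2. Our lower bound must also handle a dense hidden block and exact linear equations. We know of no earlier polynomial time–data tradeoff for a standard Gaussian inverse problem that holds unconditionally against all algorithms.

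## 2 The geometry of the time–data tradeoff

This section locates the phase transition of (1) and explains why samples beyond it save time.

### 2.1 The statistical dimension

Program (1) has its phase transition at the statistical dimension of the descent cone of $\|\cdot\|_{S_1}$ at $x^\natural$ [18]. The following estimate is standard, and we use it only to interpret $\delta$.

**Fact 2.1.** *If $x^\natural$ has rank $r$ and $N\le n^a$, this statistical dimension lies between $\delta-1$ and $C\delta$.*

Indeed, the closed cone contains a hyperplane of the tangent space to the rank-$r$ signals, and that space has dimension at least $rn$. Conversely, each $h$ in the cone obeys $\|h\|_{S_1}\le3\sqrt r\,\|h\|$, while a block-diagonal Gaussian matrix has expected squared operator norm $O(n)$.

### 2.2 A sampling opportunity

Here is the heuristic behind the theorem. Suppose that one block of $x^\natural$ has entries $\pm1/n$ and the rest vanish. Once we know the block, the remaining problem is small. The expensive step is to find it.

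Correlating one column of $A$ with $b/\|b\|$ costs $m$ steps. The result is roughly a unit-variance Gaussian, with squared mean $m/n^2$ inside the active block and zero elsewhere. If we add the squares of $c$ such scores from one block, activity shifts the sum by $cm/n^2$, against fluctuations of size $\sqrt c$. So $c\approx n^4/m^2$ columns suffice.

The price of a column grows linearly in $m$, but the number of columns falls quadratically. Testing all $N$ blocks therefore costs $Ncm\approx dn^2/m$.

## 3 A time–data tradeoff via screening

We now turn this heuristic into an algorithm for all signals, and we state the result that limits every other algorithm.

### 3.1 The screening procedure

Given a batch of rows $A'$ and a residual vector $y$, define the *scores at depth $s$* from the first $s$ rows:

$$\zeta^{(s)}:=\frac{(A'_{1:s})^Ty_{1:s}}{\|y_{1:s}\|}.$$

We write $\zeta^{(s)}_{jq}$ for position $q$ of block $j$, and we compute only the scores that we use. To *sample at rate $p$* means to put each of the $n^2$ positions into a set $P$ independently with probability $p$. The map $\Pi_F$ sets all blocks outside $F$ to zero.

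**Algorithm 3.1** Screened singular value projection

**Input:** $A$, $b$, $r$. Set $\Lambda=\lceil\log d\rceil$ and $t=\lfloor\min\{m,\delta n\}/(8\Lambda)\rfloor$.

Start from $z=0$ and $F=\emptyset$. Repeat the following round $8\Lambda$ times, and return $z$.

1. Take $t$ unused rows $(A',b')$ and set $y\leftarrow b'-A'z$. Stop if $y=0$.
2. *Energy test.* Sample $P$ at rate $\Lambda^5\delta^2/t^2$. Add to $F$ each block $j$ with $\sum_{q\in P}(\zeta^{(t)}_{jq})^2>|P|+12\sqrt{|P|\Lambda}$.
3. *Peak tests.* For each integer $\ell\ge0$ with $s:=\Lambda^3r2^\ell\le t$, sample $P$ at rate $\min\{1,\Lambda^22^{-\ell}\}$. Add to $F$ each block $j$ with $\max_{q\in P}|\zeta^{(s)}_{jq}|>4\sqrt\Lambda$.
4. Replace $z$ by a best block-diagonal rank-$r$ approximation of $z+t^{-1}\Pi_F(A')^Ty$.

Step 2 is the classical chi-square test [19]. Step 3 catches blocks whose energy sits in few entries, using sampling at geometric rates as in [20]. Step 4 is singular value projection [21].

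### 3.2 Solving the inverse problem

We run Algorithm 3.1 when $t\ge\Lambda^3\delta$. Otherwise $m$ is within a polylogarithmic factor of $\delta$, and we run ordinary projected gradient descent.

**Proposition 3.1** (Upper bound). *Assume (2), and let $\sigma\ge0$. In $O(T(m)\log^8d)$ steps, this procedure returns a point $z$ such that, with probability at least $1-1/d$,*

$$\|z-x^\natural\|\le(d^{-10}+\sigma/3)\,\|x^\natural\|.$$

The proof is in Appendix A.

### 3.3 The limit of the tradeoff

A competing algorithm could choose each entry in light of all earlier ones. It could also exploit the algebraic relations in a rank-one block, or read whole rows to get exact equations. We show that these options give no polynomial advantage in testing a block.

Let $\mathcal G=\{\mathrm{vec}(uv^T):u,v\in\{\pm1\}^n\}$, which is a group under entrywise multiplication. Draw $g$ uniformly from $\mathcal G$. Independently, draw standard Gaussian $B\in\mathbb R^{m\times n^2}$ and $e\in\mathbb R^m$, and set

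$$y=\frac\rho n\,Bg+\sqrt{1-\rho^2}\;e.$$

Let the *side information* $S$ be a function of $y$ and of further independent randomness. A *tester* receives $S$, adaptively reads at most $K$ entries of $B$, and accepts or rejects. It may be randomized, and its computation is free. In the *null experiment*, it receives the same $S$ but reads an independent copy of $B$.

**Proposition 3.2** (Adaptive testing of one block). *Let $n\to\infty$, with $m$ bounded by a fixed power of $n$. Assume one of the following.*

*(i) $0<\rho^2\le1/2$.*

*(ii) $\rho=1$, and with probability $1-o(1)$ over $S$, every subvector $y_H$ with $1\le|H|\le n/\log^2n$ has a conditional density given $S$ that is bounded by $\exp(|H|\log^2n)$.*

*There is a constant $C$, depending only on the power of $n$, with the following property. If*

$$K\le e^{-C\sqrt{\log n}}\max\Big\{\frac{n^2}{\rho^2},\ \frac{n^4}{\rho^4m}\Big\},$$

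*then the acceptance probabilities in the two experiments differ by $o(1)$, uniformly over testers.*

The proof is in Appendix B. It begins with a truncated second moment, a familiar tool in regression [22]. Adaptivity obstructs the usual calculation, because the entries read become correlated with the two copies of the signal.

We resolve this by repeatedly doubling the number of copies along cubes in $\mathcal G$, as in the definition of the Gowers norms [23]. Each moment is bounded by a small power of the next. After about $\sqrt{\log n}$ doublings, a crude bound on the last moment suffices.

## 4 Example: Exact measurements

We apply Proposition 3.2 to the noiseless model of [3].

### 4.1 The hard signal

A sign matrix alone is not hard, because one exact equation identifies it. We therefore choose one block at random, put a rank-one sign matrix in its upper-left $(n-1)\times(n-1)$ corner, and fill its last column with tiny Gaussian entries. The signal has rank at most two. Its last column supplies the continuous randomness required by condition (ii).

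### 4.2 The time–data tradeoff

**Proposition 4.1** (Lower bound for exact measurements). *Assume (2), $\sigma=0$, and $r\ge2$. In the worst case, every successful algorithm reads at least*

$$e^{-C\sqrt{\log n}}\;d\,\max\{n^2/m,\ 1\}$$

*entries of $A$, even if $b$ and all computation are free.*

The proof is in Appendix C. This bound is at least $e^{-C\sqrt{\log n}}T(m)/r^2$, so it matches Proposition 3.1 for fixed $r$. In that case, with $m=C_0\delta$ samples, every algorithm must read an $n^{-o(1)}$ fraction of $A$. With $m=n^2$ samples, the whole problem can be solved in the time needed to read polylogarithmically many rows.

## 5 Example: Noisy measurements

With noise, the tradeoff can be matched at every rank.

### 5.1 The hard signal

When $r\sigma^2\ge1$, we place independent rank-one sign matrices in $r$ random blocks. Even after the other $r-1$ are subtracted, a given block accounts for only a fraction $\rho^2=1/(1+r\sigma^2)$ of the remaining variance. Condition (i) then applies. When $r\sigma^2<1$, a single block suffices.

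### 5.2 The time–data tradeoff

**Proposition 5.1** (Lower bound for noisy measurements). *Assume (2) and $1/n\le\sigma\le1/2$. In the worst case, every successful algorithm reads at least $\sigma^4e^{-C\sqrt{\log n}}\,T(m)$ entries of $A$, even if $b$ and all computation are free.*

The proof is also in Appendix C.

Two gaps remain. We have not removed the subpolynomial factor in the lower bounds. For exact measurements, our bounds differ by up to a further factor $r^2$ when $r$ grows, and the lower bound does not cover $r=1$.

## A Proof of Proposition 3.1

We use two standard estimates. For $s\le s'$, all singular values of an $s\times s'$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt{s'}$, with probability at least $1-2e^{-x^2/2}$ [24]. Also, $|\chi^2_c-c|\le2\sqrt{cx}+2x$ with probability at least $1-2e^{-x}$ [25].

**Lemma A.1** (One round). *Let $t\ge\Lambda^3\delta$. Suppose that $F$ contains only blocks where $x^\natural$ is nonzero and that $z$ vanishes outside $F$. Put $h=x^\natural-z$ and $\tau^2=\|h\|^2+\sigma^2\|x^\natural\|^2$. With probability at least $1-d^{-2}$, the next round preserves both properties, takes $O(\Lambda^6d\delta^2/t)$ steps, and ends with error at most $\tau/4$.*

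*Proof.* We may assume $\tau>0$.

*Scores.* Append the noise vector to $A'$ as an extra column, and append $\sigma\|x^\natural\|$ to $h$. Then $y$ is a Gaussian matrix times a fixed vector of norm $\tau$. Orthogonally to that vector, the extended score vector is standard Gaussian and independent of $y$. Adding and subtracting an independent $\gamma_s\sim N(0,1)$ in the remaining direction gives

$$\zeta^{(s)}=\xi^{(s)}+\beta_s\,h/\tau,\qquad \beta_s=\|y_{1:s}\|/\tau-\gamma_s, \tag{3}$$

where $\xi^{(s)}$ is standard Gaussian in $\mathbb R^d$. We do not need $\xi^{(s)}$ and $\beta_s$ to be independent.

Every depth is at least $\Lambda^3$. Every sampled set has expected size at least $\Lambda^2$. In the energy test the expected size is at least $\Lambda^5$, because $t\le\delta n$. By a union bound, the following statements hold with probability $1-O(\Lambda d^{-3})$.

- Both $\beta_s$ and $\|y_{1:s}\|/\tau$ equal $(1+O(1/\Lambda))\sqrt s$.
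- Every sampled set has size within a factor two of its mean.
- Every entry of every $\xi^{(s)}$ has magnitude at most $4\sqrt\Lambda$.
- Every block of $\xi^{(t)}$ has operator norm at most $3\sqrt n$.
- In the energy test, with $c=|P|$, each block satisfies $\big|\|\xi^{(t)}_{jP}\|^2-c\big|\le12\sqrt{c\Lambda}$ and $|\langle\xi^{(t)}_{jP},h_{jP}\rangle|\le4\sqrt\Lambda\,\|h_{jP}\|$.

In particular, no block with $x^\natural_j=0$ enters $F$, since $h_j=0$ there.

*Detection.* Consider a block with $\|h_j\|^2\ge\tau^2/(64r)$. Sort its entries by magnitude, and group the ranks into the intervals $[2^\ell,2^{\ell+1})$. There are at most $\Lambda$ groups. So for some $\ell$ there are $2^\ell$ positions, which we call *large*, with

$$h_{jq}^2\ge\frac{\tau^2}{64r\Lambda2^\ell}.$$

Suppose that $\Lambda^3r2^\ell\le t$. Peak test $\ell$ samples a large position with probability at least $1-e^{-\Lambda^2}$. By (3), its score has magnitude at least $\Lambda/16-4\sqrt\Lambda>4\sqrt\Lambda$, so the block enters $F$.

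Otherwise $2^\ell>t/(\Lambda^3r)$. The rate $p=\Lambda^5\delta^2/t^2$ of the energy test is at least $\Lambda^5r/t$, so $p2^\ell\ge\Lambda^2$. With probability at least $1-e^{-\Lambda^2/8}$, this test samples at least $p2^\ell/2$ large positions. Then $\alpha:=\beta_t\|h_{jP}\|/\tau$ satisfies

$$\alpha^2\ge\frac{tp}{512r\Lambda}=\frac{\Lambda^{3/2}\sqrt{pn^2}}{512}\ge\frac{\Lambda\sqrt{c\Lambda}}{1024}.$$

The test statistic is at least $c-12\sqrt{c\Lambda}-8\alpha\sqrt\Lambda+\alpha^2$. This exceeds the threshold for large $n$.

There are at most $r$ nonzero blocks, and $h=x^\natural$ outside $F$. Hence the updated set satisfies $\|x^\natural-\Pi_Fx^\natural\|\le\tau/8$.

*Update.* By (3), the matrix approximated in Step 4 is $\Pi_Fx^\natural+E_1+E_2$, where

$$E_1=\frac{\|y\|}{t}\,\Pi_F\xi^{(t)},\qquad E_2=\Big(\frac{\beta_t\|y\|}{t\tau}-1\Big)\Pi_Fh.$$

We have $\|E_1\|_{\rm op}\le6\tau\sqrt{n/t}$ and $\|E_2\|=O(\tau/\Lambda)$. Let $D$ be the new $z$ minus $\Pi_Fx^\natural$. Optimality of the approximation gives $\|D\|^2\le2\langle E_1+E_2,D\rangle$. Since $D$ has rank at most $2r$,

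$$\|D\|\le2\sqrt{2r}\,\|E_1\|_{\rm op}+2\|E_2\|\le\tau/8.$$

The new error is therefore at most $\tau/4$.

*Cost.* The energy test costs $O(dpt)=O(\Lambda^5d\delta^2/t)$. Each of the at most $\Lambda$ peak tests costs $O(\Lambda^5dr)$. Steps 1 and 4 involve at most $r$ blocks and cost $O(trn^2)$. Finally, (2) and $t\le\delta n$ give $trn^2\le dr\le d\delta^2/t$. ∎

Suppose that $t\ge\Lambda^3\delta$. Each round uses fresh rows, so the lemma applies conditionally on the past. Iterating $\|h_{\rm new}\|\le(\|h\|+\sigma\|x^\natural\|)/4$ gives the stated accuracy. The total cost is $O(\Lambda^8d\delta^2/\min\{m,\delta n\})=O(\Lambda^8T(m))$. We abort any run that exceeds this budget.

For $t<\Lambda^3\delta$, we use the following consequence of [9, Thm. 2.2].

**Fact A.2.** *Let $\mathcal K\ni x^\natural$ be closed, and let a closed cone $\mathcal C$ contain $\mathcal K-x^\natural$. Let $\omega$ be the Gaussian width of the intersection of $\mathcal C$ with the unit ball. Suppose that $b=Ax^\natural+w$ with $w$ independent of $A$, that $s\ge1$, and that $m\ge C(\omega+s)^2$. With probability at least $1-9e^{-s^2/8}$, projected gradient descent on $\mathcal K$, started at zero with step $(\mathbb E\chi_m)^{-2}$, satisfies*

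$$\|z_k-x^\natural\|\le2^{-k}\|x^\natural\|+C(\omega+s)\|w\|/m.$$

Take $\mathcal K$ and $\mathcal C$ to be the signals of rank at most $r$ and $2r$. Then $\omega\le\sqrt{2r}\,(2\sqrt n+\sqrt{2\log N})\le5\sqrt\delta$. Use $s=\sqrt n$, the first $C_0\delta$ rows, and $15\Lambda$ iterations. For large $C_0$, this gives the stated accuracy. The cost is $O(\Lambda\delta d)$, which is $O(\Lambda^5T(m))$ in this range. ∎

## B Proof of Proposition 3.2

Fix the tester's random seed, and put $\lambda=\log n$. Let $\Omega_i$ be the set of positions read in row $i$, and define

$$u_i=\frac{\rho^2|\Omega_i|}{n^2},\qquad w_i(g)=\frac\rho n\sum_{q\in\Omega_i}B_{iq}g_q.$$

Write $\varphi(\cdot\,;V)$ for the $N(0,V)$ density.

### B.1 Truncation and small budgets

The vector $y$ is standard Gaussian and independent of $g$. Given $g$, the variables $(B_{iq}g_q)_q$ are i.i.d., and $y_i$ depends on them symmetrically. We may therefore generate them in the order of reading: draw a standard Gaussian sequence $\xi_{i1},\dots,\xi_{in^2}$ in advance, and answer the $s$th read in row $i$, at position $q$, with $g_q\xi_{is}$.

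A union bound over all partial sums shows that, with probability $1-o(1)$,

$$\|y\|_\infty\le\lambda,\qquad |w_i(g)|\le\lambda\sqrt{u_i}\quad\text{for all rows, at all times.} \tag{4}$$

Suppose first that $K\le n^2/(\rho^2\lambda^4)$. Reveal $(g,y)$ to the tester in both experiments, and stop it if (4) fails. In the original experiment, the next answer is Gaussian with mean and variance

$$\frac{\rho g_q}{n}\cdot\frac{y_i-w_i}{1-u_i}\qquad\text{and}\qquad 1-\frac{\rho^2}{n^2(1-u_i)}.$$

Since $u_i\le\lambda^{-4}$, its relative entropy with respect to $N(0,1)$ is $O(\lambda^2\rho^2/n^2)$. The total over $K$ reads is $o(1)$, so Pinsker's inequality settles this case.

It remains to treat $K\le e^{-C\sqrt{\log n}}n^4/(\rho^4m)$. Set

$$J=\big\lceil\sqrt{\log_2(mn)}\big\rceil,\qquad \kappa=2^J,\qquad \theta=\kappa^{-2},\qquad \eta=\frac{\rho^2\sqrt{2mK}}{n^2}.$$

Then $\kappa=e^{\Theta(\sqrt{\log n})}$, and $\eta\le\kappa^{-7}$ when $C$ is large.

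In case (ii), make the tester finish by completing every row of which it has read more than half. This at most doubles its budget. Let $H$ be the set of complete rows. In case (i), put $H=\emptyset$. At termination, $u_i=1$ on $H$ and $u_i\le1/2$ elsewhere. By Cauchy–Schwarz,

$$|H|\le\sum_i\sqrt{u_i}\le\min\{m,\ \eta n/\rho\}. \tag{5}$$

In particular, $|H|\le n/\lambda^2$.

Now fix $S$. Let $\nu$ be the law of $y$ given $S$, further conditioned on $\|y\|_\infty\le\lambda$. By Markov's inequality, outside a set of $S$ of probability $o(1)$, event (4) has conditional probability $1-o(1)$. Using $\nu$ then changes the experiment by $o(1)$ in total variation. For such $S$ we may also assume that each marginal density $\nu_H$ is at most $2e^{\lambda^2|H|}$. We set $\nu_\emptyset=1$, and we fix versions of the conditional laws of $\nu$ supported in $[-\lambda,\lambda]^m$.

Let $\mathbb E_0$ denote expectation over the null transcript. Let $L_g$ be the likelihood ratio of the transcript given $g$; its existence is shown below. Define

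$$f(g)=L_g\cdot\mathbf 1\{|w_i(g)|\le\lambda\sqrt{u_i}\ \text{ for all } i\},\qquad Z_0=\mathbb E_gf(g).$$

We have $Z_0\le\mathbb E_gL_g$ and $\mathbb E_0Z_0=1-o(1)$. It therefore suffices to prove

$$\mathbb E_0Z_0^2\le1+o(1), \tag{6}$$

because this implies $\mathbb E_0|\mathbb E_gL_g-1|=o(1)$.

### B.2 Products of likelihood ratios

For $g_1,\dots,g_k\in\mathcal G$, define $k\times k$ matrices $Q$ and $Q_i$ with zero diagonals and off-diagonal entries

$$Q_{ll'}=\frac{\rho^2}{n^2}\sum_q(g_lg_{l'})_q,\qquad (Q_i)_{ll'}=\frac{\rho^2}{n^2}\sum_{q\in\Omega_i}(g_lg_{l'})_q.$$

Let $\mathcal R$ be the event that $Q$ and all the $Q_i$ have Frobenius norm at most $1/8$. For a large absolute constant $C_1$, put

$$\Delta=C_1k^2\lambda^2\sum_i\big(\|Q_i\|_F+\sqrt{u_i}\,\|Q\|_F\big).$$

**Lemma B.1.** *For every fixed tuple $g_1,\dots,g_k$,*

$$\mathbb E_0\Big[\mathbf 1_{\mathcal R}\,e^{-\Delta}\prod_{l=1}^kf(g_l)\Big]\le1. \tag{7}$$

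*Moreover, for every $g$,*

$$f(g)\le\exp\Big(3\lambda^2\sum_i\sqrt{u_i}\Big). \tag{8}$$

*Proof.* For (7) we may assume $\|Q\|_F\le1/8$. We construct an experiment that plants all $k$ signals at once. Draw a matrix $Y\in\mathbb R^{m\times k}$ with independent columns $y^{(l)}\sim\nu$. Then draw standard Gaussian $B,e^{(1)},\dots,e^{(k)}$, conditioned on

$$\frac\rho nBg_l+\sqrt{1-\rho^2}\,e^{(l)}=y^{(l)}\qquad(l=1,\dots,k).$$

Before conditioning, the $i$th entries of the left sides have joint law $N(0,I+Q)$. Given the entries of $B$ in a fixed set $\Omega_i$, they have law $N(W_i,V_i)$, where

$$W_i=(w_i(g_l))_{l\le k},\qquad V_i=(1-u_i)I+Q-Q_i.$$

On $\mathcal R$, we have $V_i\succeq I/4$ for $i\notin H$.

Fix a read pattern $\Omega=(\Omega_i)$ for which $\mathcal R$ holds, and write $Y_i$ for row $i$ of $Y$. For $i\notin H$, Bayes' rule shows that the entries in $\Omega_i$, given $Y$, have likelihood ratio $\varphi(Y_i-W_i;V_i)/\varphi(Y_i;I+Q)$.

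For the rows in $H$, the experiment changes only the law of $(W_i)_{i\in H}=(Y_i)_{i\in H}$. Its density changes from $\prod_{i\in H}\varphi(W_i;I+Q)$ to $\prod_l\nu_H(w_H(g_l))$. Thus $B_\Omega$ has likelihood ratio

$$L_{g_1,\dots,g_k}=\prod_l\nu_H\big(w_H(g_l)\big)\cdot\mathbb E_Y\left[\frac{\prod_{i\notin H}\varphi(Y_i-W_i;V_i)}{\prod_{i=1}^m\varphi(Y_i;I+Q)}\right], \tag{9}$$

where the columns of $Y$ are now independent with laws $\nu(\,\cdot\mid y_H=w_H(g_l))$.

Whether the tester ends with pattern $\Omega$ is determined by $B_\Omega$. Summing over patterns gives

$$\mathbb E_0[\mathbf 1_{\mathcal R}L_{g_1,\dots,g_k}]\le1. \tag{10}$$

For $k=1$, formula (9) gives $L_g$. For general $k$, replacing $Q$ and every $Q_i$ by zero in (9) gives $\prod_lL_{g_l}$. We bound the effect of this replacement when all $k$ truncation events hold. In that case $\|Y_i\|\le\lambda\sqrt k$ and $\|W_i\|\le\lambda\sqrt{ku_i}$.

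The gradient of $\log\varphi(p;V)$ in $V$ is

$$D(p,V)=\tfrac12\big(V^{-1}pp^TV^{-1}-V^{-1}\big).$$

On the convex set where $V\succeq I/4$ and $\|p\|\le2\lambda\sqrt k$, we have $\|D\|_F\le Ck\lambda^2$ and

$$\|D(p,V)-D(p',V')\|_F\le C\lambda\sqrt k\,\|p-p'\|+Ck\lambda^2\|V-V'\|_F.$$

For $i\notin H$, the logarithms of the two factors for row $i$ differ by

$$\int_0^1\Big[\big\langle D\big(Y_i-W_i,\,(1-u_i)I+s(Q-Q_i)\big),\,Q-Q_i\big\rangle-\big\langle D(Y_i,I+sQ),\,Q\big\rangle\Big]\,ds.$$

The term paired with $Q_i$ has magnitude at most $Ck\lambda^2\|Q_i\|_F$. In the terms paired with $Q$, the first arguments of $D$ differ by $W_i$ and the second by $u_iI+sQ_i$. So the integral has magnitude at most

$$Ck^2\lambda^2\big(\|Q_i\|_F+\sqrt{u_i}\,\|Q\|_F\big).$$

For $i\in H$, only the denominator changes, and the same bound holds because $u_i=1$. Hence $\prod_lf(g_l)\le e^\Delta L_{g_1,\dots,g_k}$ on $\mathcal R$. With (10), this proves (7).

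For (8), take $k=1$ in (9). If $i\notin H$, then

$$\log\frac{\varphi(y_i-w_i;1-u_i)}{\varphi(y_i;1)}\le u_i+|y_iw_i|\le2\lambda^2\sqrt{u_i}.$$

If $H\ne\emptyset$, its rows together contribute at most $2e^{\lambda^2|H|}(\sqrt{2\pi}\,e^{\lambda^2/2})^{|H|}\le e^{3\lambda^2|H|}$. ∎

### B.3 The doubling argument

Draw $z_1,z_2,\dots$ independently and uniformly from $\mathcal G$, independently of the null transcript. For $\omega\in\{0,1\}^j$, write $z^\omega=z_1^{\omega_1}\cdots z_j^{\omega_j}$. Define

$$Z_j=\mathbb E_g\prod_{\omega\in\{0,1\}^j}f(gz^\omega),\qquad M_j=\mathbb EZ_j,$$

where $\mathbb E$ averages over the $z$'s and the null transcript. Since $g$ and $gz_{j+1}$ are independent and uniform,

$$M_{j+1}=\mathbb EZ_j^2. \tag{11}$$

Our goal (6) is thus $M_1\le1+o(1)$.

Fix $1\le j\le J$, and apply Lemma B.1 to the tuple $(gz^\omega)_\omega$, which has size $k=2^j\le\kappa$. The matrices $Q$ and $Q_i$ do not depend on $g$, because $g$ cancels in each pairwise product. So $\mathcal R$ and $\Delta$ do not depend on $g$ either, and averaging (7) gives

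$$\mathbb E[\mathbf 1_{\mathcal R}\,e^{-\Delta}Z_j]\le1. \tag{12}$$

We next bound $\Delta$ using the norm $\|X\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|X|/c}\le2\}$. Let $u,v$ be independent sign vectors, and let $\Gamma$ be a fixed matrix. The inequality $\cosh x\le e^{x^2/2}$ lets us replace first $v$ and then $u$ by Gaussian vectors, which gives

$$\mathbb Ee^{s\,u^T\Gamma v}\le(1-s^2\|\Gamma\|_F^2)^{-1/2}\qquad\text{when } |s|\,\|\Gamma\|_F<1.$$

It follows that $\|u^T\Gamma v\|_{\psi_1}\le4\|\Gamma\|_F$.

Condition on the null transcript, so that the sets $\Omega_i$ are fixed. For $\omega\ne\omega'$, the product $z^\omega z^{\omega'}$ is uniform on $\mathcal G$. Bounding a Frobenius norm by the sum of the absolute entries yields

$$\big\|\,\|Q_i\|_F\big\|_{\psi_1}\le\frac{4k^2\rho\sqrt{u_i}}{n}\le\frac{4k^2\rho^2}{n},\qquad\big\|\,\|Q\|_F\big\|_{\psi_1}\le\frac{4k^2\rho^2}{n}.$$

By the triangle inequality and (5), $\|\Delta\|_{\psi_1}\le8C_1k^4\lambda^2\eta\le\theta$ for large $n$. Therefore

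$$\mathbb Ee^{\Delta/\theta}\le2. \tag{13}$$

The same estimates give $\mathbb P(\mathcal R^c)\le2(m+1)e^{-n/(32k^2\rho^2)}$. By (5) and (8), we always have $Z_j\le e^{3k\lambda^2\eta n/\rho}\le e^{n/(64k^2\rho^2)}$. Hence

$$\mathbb E[\mathbf 1_{\mathcal R^c}Z_j]\le2(m+1)e^{-n/(64\kappa^2)}\le\theta. \tag{14}$$

Since $\Delta\ge0$, we have the pointwise inequality

$$Z_j\le(e^{-\Delta}Z_j)^{1-2\theta}\,(Z_j^2)^{\theta}\,(e^{\Delta/\theta})^{\theta}.$$

Apply Hölder's inequality on $\mathcal R$, and use (11)–(14). The result is

$$M_j\le(2M_{j+1})^\theta+\theta.$$

Set $\Phi_j=\log\max\{M_j,1\}$. Then $\Phi_j\le\theta\Phi_{j+1}+2\theta$ for $1\le j\le J$. At the last level, (5) and (8) give $\Phi_{J+1}\le6\kappa\lambda^2m$. Because $\theta^J=2^{-2J^2}\le(mn)^{-2}$, we conclude that

$$\Phi_1\le4\theta+\frac{6\kappa\lambda^2m}{(mn)^2}=o(1).$$

This proves (6), and with it Proposition 3.2. ∎

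## C Proofs of Propositions 4.1 and 5.1

### C.1 From recovery to testing

Suppose that a successful algorithm reads at most $R$ entries of $A$. Each hard signal below has $s\in\{1,r\}$ nonzero blocks of equal norm. Their contents are i.i.d., and their locations $j_1,\dots,j_s$ are distinct and uniformly random.

List the $2s$ blocks of largest norm in the output. If the error is at most $\|x^\natural\|/4$, then at most $s/4$ blocks have error at least $\|x^\natural\|/(2\sqrt s)$. Thus at most $5s/4$ output blocks have norm above this threshold, and they include at least $3s/4$ true blocks. By symmetry, $j_1$ is listed with probability at least $\frac23\cdot\frac34=\frac12$.

We build a tester in which $B$ supplies the columns of $A$ that meet the sign matrix in block $j_1$. The tester draws the locations, the other signal blocks, and all columns not supplied by $B$ or $S$. It then runs the algorithm. It accepts if the algorithm requests more than $K$ entries of $B$ or lists $j_1$. Its acceptance probability in the original experiment is at least $1/2$.

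In each construction, we will check that in the null experiment the input $(A,b)$ is independent of $j_1$ given the other locations, up to total variation $o(1)$. The null acceptance probability is then at most

$$\frac{R/K+2s}{N-s+1}+o(1).$$

Let $K$ be the largest integer allowed by Proposition 3.2. Since $s/N\le n^{-2}$, comparing the two acceptance probabilities gives

$$R\ge NK/5. \tag{15}$$

### C.2 Proof of Proposition 4.1

Take $s=1$, and apply Proposition 3.2 with side length $n-1$ and $\rho=1$. The active block has $g/(n-1)$ in its upper-left corner, $\varsigma\xi$ in its last column, and zeros elsewhere. Here $\xi\sim N(0,I_n)$ and $\varsigma=1/(mn)$.

Let $G\in\mathbb R^{m\times n}$ consist of the columns of $A$ that meet this last column. Then

$$b=y+\varsigma G\xi,\qquad y=Bg/(n-1).$$

The side information is $S=(G,b)$. Put $\Sigma=\varsigma^2GG^T$. Since $\mathbb E\operatorname{tr}\Sigma=1/(mn)$, we have $\Sigma\preceq I$ with probability $1-o(1)$. On that event, the law of $y$ given $S$ is Gaussian with covariance $\Sigma(I+\Sigma)^{-1}\succeq\Sigma/2$.

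There are $e^{O(n/\log n)}$ sets $H$ with $|H|\le n/\log^2n$. By the singular value estimate in Appendix A and a union bound, all of them satisfy $G_HG_H^T\succeq(n/4)I$ with probability $1-o(1)$. The conditional covariance of $y_H$ is then at least $\varsigma^2I$. Its density is at most $(mn)^{|H|}$, so condition (ii) holds.

In the null experiment, $b$ has law $N(0,I+\Sigma)$ given $A$ and $j_1$. The relative entropy of this law with respect to $N(0,I)$ is at most $\frac12\operatorname{tr}\Sigma$. Up to total variation $o(1)$, the input is therefore a pair of independent standard Gaussian arrays, whatever $j_1$ may be. Now (15) gives the proposition. ∎

### C.3 Proof of Proposition 5.1

Suppose that $r\sigma^2\ge1$. Take $s=r$, and let the active blocks be independent elements of $\mathcal G$ divided by $n\sqrt r$. Then $\|x^\natural\|=1$. With $\rho^2=1/(1+r\sigma^2)\le1/2$,

$$b=\sqrt{\sigma^2+1/r}\;\,y+(\text{contribution of the other } r-1 \text{ blocks}).$$

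We take $S=y$, so condition (i) holds. In the null experiment, $y$ is independent of $A$, and the input carries no information about $j_1$ given the other locations. Since $\rho^{-2}\ge r\sigma^2$, inequality (15) gives

$$R\ge e^{-C\sqrt{\log n}}\;d\,\max\Big\{r\sigma^2,\ \frac{r^2\sigma^4n^2}{m}\Big\}\ge\sigma^4e^{-C\sqrt{\log n}}\,T(m).$$

Suppose instead that $r\sigma^2<1$. Take one active block $g/n$, with $\rho=1$ and $S=b=y+\sigma e$. Given $S$, the vector $y$ is Gaussian with covariance $\sigma^2(1+\sigma^2)^{-1}I$. Since $\sigma\ge1/n$, the density of $y_H$ is at most $n^{|H|}$, so condition (ii) holds. In the null experiment, $b$ is independent of $A$ and $j_1$. By (15),

$$R\ge e^{-C\sqrt{\log n}}\,T(m)/r^2\ge\sigma^4e^{-C\sqrt{\log n}}\,T(m).\qquad∎$$
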